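# On the Approximation Threshold of Misinformation Containment in Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cascade priority model of Tong, Wu and Du, adding a seed to a correction campaign can help the misinformation. We determine what this costs an algorithm that maximizes the number of users free of misinformation, when the network has bounded treewidth and the number of cascades is arbitrary. First, if every user may be seeded, we give a randomized polynomial-time algorithm with ratio $\max\{1/2,\rho\}-\epsilon$ for every fixed treewidth. Here $\rho$ is the largest number such that enlarging a seed set always retains a $\rho$ fraction of its value. Second, we show that for every $\rho<1$ the ratio $\max\{1/2,\rho\}+\epsilon$ is NP-hard at treewidth three. Thus the threshold for general priorities is exactly $1/2$ at every fixed treewidth of at least three, unless $NP\subseteq BPP$. Finally, if the seeds must come from a prescribed candidate set, we show that a factor of $n^{1-\epsilon}$ is NP-hard even on trees.

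## 1 Introduction

A rumor in an online social network seldom has a single version or a single rebuttal. Tong, Wu and Du [1] model this by allowing arbitrarily many cascades. Each user has a *cascade priority*, which decides among cascades that arrive simultaneously. The misinformation containment (MC) problem asks for the seeds of one additional positive cascade. They observed that its objective is neither submodular nor monotone.

**Example 1** (after [1]). Alice receives an old correction and a new one simultaneously, and forwards the new one. Her follower Bob receives it together with the rumor. Bob trusts the old correction more than the rumor, and the rumor more than the new correction. He adopts the rumor, which he would have rejected without the new campaign.

For general priorities, the sandwich algorithm of [1] has only a data-dependent guarantee. The hardness proof in [1] concerns the minimization objective, embeds an arbitrary set system in the network, and forbids seeding most nodes. The experiments there allow every node to be seeded. It is therefore unclear how much of the difficulty comes from the priorities, and how much from the network or the candidate set.

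We separate these causes by studying networks of bounded treewidth. Call an instance *$\rho$-monotone* if adding seeds never reduces the expected number of users free of misinformation below $\rho$ times its previous value. Our contributions are the following. The number of cascades is part of the input throughout.

- With a prescribed candidate set, both the minimization and the maximization problem are NP-hard to approximate within $n^{1-\epsilon}$ on trees of maximum degree three (Theorem 1).
- With unrestricted seeding, the ratio $\max\{1/2,\rho\}+\epsilon$ is NP-hard for maximization on $\rho$-monotone instances of treewidth three, for each $\rho<1$ (Theorem 2). The same bound holds at treewidth two under the Almost-Exponential Time Hypothesis (Theorem 3).
- With unrestricted seeding and any fixed treewidth, a randomized polynomial-time algorithm attains $\max\{1/2,\rho\}-\epsilon$ without knowing $\rho$ (Theorem 4). The sandwich algorithm can have ratio $O(n^{-1/2})$ in this setting (Example 2).
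- In the same setting, the algorithm is an approximation scheme for all monotone instances. This improves the ratio $1-1/e$ for the three special priorities of [1], and it also covers two cascades with arbitrary priorities (Corollary 1).

## 2 Related work

**Misinformation containment.** The independent cascade model and its live-edge analysis appear in Kempe *et al.* [2]. Budak *et al.* [3] and He *et al.* [4] study containment with two cascades in submodular settings. The closest work is [1]. It proves a $2^{\log^{1-\epsilon}n}$-type lower bound for minimization on general networks unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$, and it applies the sandwich method of Lu *et al.* [5] to maximization. Tong, Wang and Dong [6] reduce Densest $k$-Subgraph to the related problem of maximizing the spread of the new cascade, and they also give a data-dependent guarantee.

**Restricted networks.** Bharathi *et al.* [7] give a fully polynomial approximation scheme for a single cascade on trees. Ben-Zwi *et al.* [8] solve deterministic target set selection in polynomial time at fixed treewidth. Schoenebeck and Tao [9] prove inapproximability of nonsubmodular influence maximization on hierarchical networks, and Liu and Tao [10] study influence maximization on acyclic networks. We know of no published approximation threshold for general cascade priorities at bounded treewidth.

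**Techniques.** The parameter $\rho$ is the monotonicity ratio, which Mualem and Feldman [11] use for submodular functions. Our traps and rewriters develop the two-node gadget in the reduction of [1]. The sets in Lemma 1 are the lower and upper reverse-reachable sets of [6]. Our tree reduction repeats a randomized check, in the spirit of Condon's work on the max word problem [12]. Closing a set of bags under lowest common ancestors is a standard device [13].

## 3 Model and problem formulation

### 3.1 Model

We use the model of [1]. The network is a directed graph $G=(V,E)$ with $n$ nodes and edge probabilities $p_e$. Its treewidth is that of the underlying undirected graph. The set of cascades is $\mathbb C=\mathbb M\cup\mathbb P\cup\{P_*\}$. The misinformation cascades $\mathbb M$ and the positive cascades $\mathbb P$ have given seed sets, whose union $\tau$ is the set of *existing seeds*. We choose the seed set $S$ of the new positive cascade $P_*$. Each node has a linear priority order on $\mathbb C$.

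Each edge $e$ is *live* independently with probability $p_e$. At step 0, every seed adopts its highest-priority cascade among those that seed it. At each later step, an inactive node with active in-neighbors along live edges adopts its highest-priority cascade among theirs. Active nodes never change. A node is *safe* ($\overline{\mathbb M}$-active in [1]) if it never adopts a cascade of $\mathbb M$.

A *sample* is a pair $\omega=(u,g)$ of a node and a live-edge graph. We say that $S$ *saves* $\omega$ if $u$ is safe in $g$ under $S$. With $r=\mathrm{dis}_g(\tau,u)\le\infty$, define

$$I(\omega)=\{v:\mathrm{dis}_g(v,u)<r\},\qquad R(\omega)=\{v:\mathrm{dis}_g(v,u)\text{ is finite and at most }r\}.$$

**Lemma 1.** *Let $\omega=(u,g)$ be a sample.*

*(a) If $S$ meets $I(\omega)$, then $u$ adopts $P_*$.*

*(b) Whether $S$ saves $\omega$ depends only on $S\cap R(\omega)$.*

*(c) If $I(\omega)$ is empty, then $R(\omega)=\{u\}$. Otherwise $I(\omega)$ contains $u$ and is connected in the underlying graph, and every node of $R(\omega)\setminus I(\omega)$ has a neighbor in it.*

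*Proof.* In (a), $u$ becomes active before any existing cascade can reach it. For (b), induction shows that the state of $u$ after step $t$ depends only on the initial states of nodes with a live path of length at most $t$ to $u$. If $r$ is finite, then $u$ is active by step $r$ for every $S$. Part (c) follows by considering shortest paths to $u$. ∎

### 3.2 Problem formulation

Let $f(S)$ be the expected number of safe nodes. An instance includes a budget $k\ge1$ and a candidate set $V^*\subseteq V$.

**Problem 1** (Min-$\mathbb M$). Minimize $n-f(S)$ over $S\subseteq V^*$ with $|S|\le k$.

**Problem 2** (Max-$\overline{\mathbb M}$). Maximize $f(S)$ over $S\subseteq V^*$ with $|S|\le k$.

We write $OPT$ for the optimal value of Problem 2. Seeding is *unrestricted* if $V^*=V$.

**Definition 1.** For $\rho\in[0,1]$, an instance is *$\rho$-monotone* if $f(T)\ge\rho f(S)$ for all $S\subseteq T\subseteq V$.

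Every instance is $0$-monotone, and the $1$-monotone instances are the monotone ones.

## 4 Hardness results

In all constructions, unspecified probabilities are 1 and unspecified priorities are arbitrary. Each existing seed belongs to one existing cascade and ranks $P_*$ last, so adding it to $S$ has no effect. Solutions are encoded by seeding *choice nodes*, which have no in-edges and are not existing seeds.

Existing seeds and choice nodes have *level* 0. Each edge raises the level by one, except for the edges from hubs to traps in Lemma 2. A node is *on time* if it becomes active at the step equal to its level.

**Definition 2.** Let $\mathcal A\subseteq\mathbb C$ and $C\notin\mathcal A$. A *rewriter* $[\mathcal A\to C]$ is a node with one main in-neighbor and a private side path, of the length required by its level, from a new seed of $C$. It ranks the cascades in $\mathcal A$ below $C$ and all other cascades above $C$. In the variant $[\mathcal A\to x]$, the side path starts at a choice node $x$, and $C=P_*$.

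Suppose that the main in-neighbor adopts $C'$ on time, and that $S$ contains neither the rewriter nor an inner node of its side path. Then the rewriter is on time. It adopts $C$ if $C'\in\mathcal A$ and the side signal arrives, and it adopts $C'$ otherwise.

### 4.1 Trees with a candidate set

We reduce from Vertex Cover, which is NP-hard [14].

**Theorem 1.** *For each $\epsilon>0$, Min-$\mathbb M$ and Max-$\overline{\mathbb M}$ with a prescribed candidate set are NP-hard to approximate within a factor of $n^{1-\epsilon}$ on trees of maximum degree three. The number of cascades is part of the input.*

*Proof.* Take a Vertex Cover instance of size $s$, with edges $e_1,\dots,e_m$ and bound $\kappa\ge1$.

**Cascade setting.** The existing cascades are a positive cascade $P$ and misinformation cascades $M,C_1,\dots,C_m$.

**The graph.** A path starts at a seed of $P$ and passes through $J=m(\kappa+1)s$ blocks. Block $i$ consists of the following rewriters, in order.

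1. For $j=1,\dots,m$, a rewriter $[P\to C_j]$ whose last side edge has probability $1/(m-j+1)$.
2. For each vertex $v$, a rewriter $[\{C_j:v\in e_j\}\to x_{i,v}]$ with a new choice node $x_{i,v}$.
3. The rewriters $[\{C_1,\dots,C_m\}\to M]$ and $[P_*\to P]$.

Let $n_0=\mathrm{poly}(s)$ be the number of nodes so far. Extend the path by $\Lambda=n_0^{\lceil2/\epsilon\rceil}$ nodes. The result is a tree of maximum degree three. The candidates are the choice nodes, and $k=J\kappa$.

**Analysis.** If $M$ enters a block, then $M$ leaves it. If $P$ enters, part 1 replaces it by a uniformly random $C_j$. The block then outputs $P$ if its seeded vertices cover $e_j$, and $M$ otherwise.

If there is a cover of size at most $\kappa$, seeding it in every block gives $f\ge\Lambda$ and $n-f\le n_0$.

Suppose there is no such cover. Any feasible set has at most $\kappa$ seeds in at least $J/(\kappa+1)=ms$ blocks. Each of these blocks turns $P$ into $M$ with probability at least $1/m$, independently. The last block thus outputs $P$ with probability at most $e^{-s}$. For large $s$, this gives $f\le n_0+e^{-s}\Lambda\le2n_0$ and $n-f\ge\Lambda/2$.

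For both objectives, the gap is at least $\Lambda/(2n_0)\ge n^{1-\epsilon/2}/4>n^{1-\epsilon}$. ∎

### 4.2 Unrestricted seeding

With unrestricted seeding, one seed just after the last block defeats this construction. We therefore build networks in which only a constant number of nodes offer such a shortcut, and then make seeding those nodes costly.

**Definition 3.** A *core* of width $w$ and error $\eta$ is an acyclic instance with budget $k$, a set $Y\subseteq V\setminus\tau$ of at most $w$ *hubs*, and $H\ge k/\eta$ *output* nodes. Let $\alpha(S)$ be the expected fraction of safe outputs. We require that

(a) some tree decomposition of width at most $w$ has a bag containing $Y$, and

(b) $\alpha(S)\ge1-\eta$ for every set $S$, of any size, that contains a hub.

The *value* of the core is $\max\{\alpha(S):|S|\le k,\ S\cap Y=\emptyset\}$.

**Lemma 2.** *Fix rationals $\rho\in[1/2,1)$ and $\eta\in(0,1)$. From a core of width $w$ and error $\eta$, one can construct in polynomial time a number $F>0$ and an acyclic $\rho$-monotone instance with $V^*=V$ and treewidth at most $w$, such that:*

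- *if the core has value at least $1-\eta$, then $OPT\ge F$;*
- *if the core has value at most $\eta$, then $OPT\le(\rho+7\eta)F$.*

*Proof.* **The graph.** Add $H$ *traps*. A trap has a node $y$ of level 1, with in-edges from all hubs and from a new seed of an existing positive cascade $P$. The node $y$ ranks $P_*$ first. It is the main in-neighbor of a rewriter $y'=[P_*\to M]$ of level 2, where $M\in\mathbb M$.

Let $\Lambda$ be the number of nodes so far. Give every output and every $y'$ its own $\Lambda$ out-neighbors, called *followers*. Put $L=H\Lambda$, so that $1\le k\Lambda\le\eta L$. Finally, add $D$ isolated nodes, where $D$ is the least nonnegative integer with

$$D+(1-\eta)L\ \ge\ \rho\big(D+(2+\eta)L\big).\tag{1}$$

Then $D=O(L)$. Since $D=0$ violates (1), the two sides of (1) differ by at most 1. Each trap needs a bag $Y\cup\{y\}$ and otherwise adds pendant trees, so the treewidth is at most $w$.

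**Analysis.** The added nodes do not affect the core. If no hub is seeded, each $y'$ is safe. Indeed, if $y$, $y'$ or the inner side node is seeded, then $P_*$ reaches $y'$ before step 2. Otherwise $y$ adopts $P$ at step 1 and passes it to $y'$. If a hub is seeded, then in every trap containing no node of $S$, the node $y$ adopts $P_*$ and $y'$ adopts $M$.

Together with Definition 3(b), this gives $f(S)\ge D+(1-\eta)L$ for every $S\subseteq V$. Since $f\le n\le D+(2+\eta)L$, the instance is $\rho$-monotone by (1).

Put $F=D+(2-\eta)L$. If the core has value at least $1-\eta$, its optimal hub-free set gives $f\ge F$.

Suppose that the value is at most $\eta$, and let $|S|\le k$. If $S$ contains a hub, at most $k$ traps have a safe follower, so $f(S)\le D+\Lambda+L+k\Lambda$. Otherwise $f(S)\le D+\Lambda+L+\eta L+k$. In both cases,

$$f(S)\le D+(1+3\eta)L\le\rho\big(D+(2+\eta)L\big)+1+4\eta L\le(\rho+7\eta)F.\qquad∎$$

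Our first core encodes Label Cover.

**Problem 3** (Label Cover). We are given a bipartite graph with sides $U,U'$, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)\in U\times U'$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value is the largest fraction of edges satisfied by a labeling.

**Lemma 3** ([15, 16]). *For each $\eta>0$, there is an alphabet for which it is NP-hard to distinguish value 1 from value at most $\eta$.*

**Lemma 4.** *Fix a rational $\eta\in(0,1/5)$. A Label Cover instance can be transformed in polynomial time into a core of width 3 and error $5\eta$. The core has value at least $1-5\eta$ if the instance has value 1, and at most $5\eta$ if the instance has value at most $\eta$.*

*Proof.* **Cascade setting.** We use a misinformation cascade $M$, and cascades $C_e$, $C_{e,a}$ and $C_{e,a,b}$ for all edges $e$ and labels $a,b$. The cascade $C_{e,a,b}$ is positive if $\pi_e(a)=b$. All other existing cascades are misinformation.

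**The graph.** There is a choice node $x_{u,a}$ for each $u\in U\cup U'$ and $a\in\Sigma$, and $k=|U|+|U'|$. The hubs $z_1,z_2,z_3$ have levels $1,6,11$. The outputs are $H=\lceil k/\eta\rceil$ out-neighbors of $z_3$.

List the Label Cover edges as $e_1,\dots,e_m$. A seed of $C_{e_j}$ has an edge of probability $1/j$ to $z_1$, which prefers larger $j$. Thus $z_1$, if unseeded, is on time and adopts $C_{e_j}$ with probability $\frac1j\prod_{i=j+1}^m(1-\frac1i)=\frac1m$.

A *wire* $(C,x,C')$ from one hub to the next is a path through the four rewriters

$$[\mathbb C\setminus\{C,M\}\to M],\quad[C\to x],\quad[C\to M],\quad[P_*\to C'].$$

Its last edge, which enters the next hub, has probability $q=\eta/k$. The wire is *live* if that edge is live. It is *spoiled* if $S$ contains one of its rewriters or an inner node of one of their side paths. When its first hub is on time, an unspoiled wire carries $C'$ if that hub adopts $C$ and $x\in S$. Otherwise it carries $M$.

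A *bundle* consists of $N$ copies of a wire, sharing only the hubs and the choice node. For each edge $e=(u,v)$, add

- a bundle $(C_e,x_{u,a},C_{e,a})$ from $z_1$ to $z_2$ for every $a$, and
- a bundle $(C_{e,a},x_{v,b},C_{e,a,b})$ from $z_2$ to $z_3$ for every $a,b$.

The hubs $z_2$ and $z_3$ rank $M$ last. Among the cascades $C_{e,a}$, the hub $z_2$ prefers larger $a$. Among the cascades $C_{e,a,b}$, the hub $z_3$ prefers larger $b$.

If there are $\beta$ bundles, take $N=\lceil\beta/(q\eta)\rceil$. The probability that some bundle has no live wire is then at most $\beta e^{-qN}\le\eta$.

**Treewidth.** Up to pendant trees and edge subdivisions, each wire is a single node $t$ adjacent to $z_i$, $z_{i+1}$ and its choice node $x$. Take a central bag $\{z_1,z_2,z_3\}$. Attach a bag $\{z_i,z_{i+1},x\}$ for each choice node, and attach to it a bag $\{z_i,z_{i+1},x,t\}$ for each wire using $x$. Pendant trees and subdivisions require only additional bags of size at most three. This proves Definition 3(a).

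**Analysis.** If every bundle has a live wire, every hub has a live path to every output. Since hubs have positive level, that path is shorter than any path from an existing seed. Lemma 1(a) now gives Definition 3(b).

Let $S$ be hub-free with $|S|\le k$. Give each vertex its largest seeded label, or an arbitrary label if it has none. Let $\mathcal E$ be the event that every bundle has a live wire and no spoiled wire is live. At most $k$ wires are spoiled, so $\Pr[\mathcal E]\ge1-2\eta$.

Suppose that $\mathcal E$ occurs and $z_1$ adopts $C_e$, where $e=(u,v)$. Then $z_2$ is on time. It adopts $C_{e,a}$ for the largest seeded label $a$ of $u$, or $M$ if there is none. Likewise, $z_3$ adopts $C_{e,a,b}$ for the largest seeded label $b$ of $v$, or $M$ if either vertex has no seeded label.

Hence, on $\mathcal E$, the hub $z_3$ is safe exactly when both ends of the uniformly random edge $e$ have seeded labels and the labeling satisfies $e$. A perfect labeling gives $\alpha(S)\ge1-2\eta$. If the Label Cover value is at most $\eta$, then $\alpha(S)\le\eta+2\eta+k/H\le4\eta$, where $k/H$ accounts for seeded outputs. ∎

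Apply Lemmas 2–4 with a rational parameter in $[\max\{1/2,\rho\},1)$ close to the lower end, and with $\eta$ small. This gives our main lower bound.

**Theorem 2.** *For every $\rho\in[0,1)$ and $\epsilon>0$, it is NP-hard to approximate Max-$\overline{\mathbb M}$ with ratio $\max\{1/2,\rho\}+\epsilon$ on acyclic $\rho$-monotone instances with $V^*=V$ and treewidth at most three. The number of cascades is part of the input.*

A stronger assumption gives the same bound at treewidth two. The *Almost-Exponential Time Hypothesis* (Almost-ETH) [17] states that, for every $\gamma>0$, 3SAT on $n$ variables has no algorithm with running time $O(2^{n^{1-\gamma}})$.

**Theorem 3.** *Assume Almost-ETH. For every $\rho\in[0,1)$ and $\epsilon>0$, no deterministic polynomial-time algorithm for Max-$\overline{\mathbb M}$ has ratio $\max\{1/2,\rho\}+\epsilon$ on $\rho$-monotone instances with $V^*=V$ and treewidth at most two. The number of cascades is part of the input.*

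The proof uses another core and is given in the supplementary material.

## 5 Algorithms

In this section $V^*=V$. The sandwich algorithm [1] runs the greedy algorithm on $f$, on the upper bound $\overline f$ in which positive cascades win all ties, and on the lower bound $\underline f$ in which misinformation wins all ties. It returns the best of the three results. Bounded treewidth does not give it a constant ratio.

**Example 2.** Take the two cascades $M,P_*$, all probabilities 1, and $k=2$. Existing seeds prefer $M$. Two nodes $x,x'$ share $N$ gadgets, each with edges $x\to a\to o$ and $x'\to a'\to o$. The nodes $a,a'$ each have a private seed of $M$ as an in-neighbor, and they prefer $P_*$. The node $o$ prefers $M$ and has $N$ followers. There are also two decoys with $2N$ out-neighbors each. Every such out-neighbor has a private seed of $M$ as an in-neighbor, prefers $M$, and has $N$ followers.

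The treewidth is two and $n=\Theta(N^2)$. Greedy on $\overline f$ takes the decoys. Greedy on $f$ or $\underline f$ starts inside a gadget, since $a$ gains $N+2$ while $x$ gains at most $N$. Thus none of them returns $\{x,x'\}$. That set has value at least $N^2$, and every other feasible set has value $O(N)$.

### 5.1 A local estimate of the objective

Draw $\theta$ independent live-edge graphs and pair each with every node. Let $\mu$ give each resulting sample weight $1/\theta$. Define

$$\hat f(S)=\mu\{\omega:S\text{ saves }\omega\},\qquad \ell(S)=\mu\{\omega:S\cap I(\omega)\ne\emptyset\}.$$

The function $\ell$ is a coverage function, and $\ell\le\hat f$ by Lemma 1(a).

Compute a rooted tree decomposition of width at most $w$ with $O(n)$ bags $B_t$ [18]. By copying bags, we may assume that each tree node has at most two children. Let $\mathrm{top}(v)$ be the highest tree node whose bag contains $v$. Let $\partial_t$ be the intersection of $B_t$ with its parent's bag, with $\partial_t=\emptyset$ at the root.

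**Definition 4.** A *cut* is a set $X$ of tree nodes that contains the root. The *cluster* of $t\in X$ consists of the tree nodes whose nearest ancestor in $X$, possibly themselves, is $t$. Its *exits* are the nodes of $X$ whose parents lie in the cluster. Put

$$V_t=\{v:\mathrm{top}(v)\text{ lies in the cluster of }t\},\qquad Z_X=\bigcup_{t\in X}\partial_t.$$

A sample $\omega=(u,g)$ is *local to $t$* if $u\in V_t$ and $R(\omega)\subseteq V_t\cup\partial_t$. A pair $(X,S)$ is *$d$-fine* if every cluster has at most two exits and $|S\cap V_t|\le d$ for all $t\in X$.

The sets $V_t$ partition $V$. For a set $Y$ of seeds fixed in advance, define

$$\Phi_Y(X,S)=\ell(Y)+\sum_{t\in X}\mu\{\omega\text{ local to }t:\ I(\omega)\cap Y=\emptyset,\ S\cup Y\text{ saves }\omega\}.\tag{2}$$

The next three lemmas bound the error of this estimate, provide a small cut, and show that the estimate can be maximized exactly.

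**Lemma 5.** $\ \Phi_Y(X,S)\le\hat f(S\cup Y)\le\Phi_Y(X,S)+\ell(Y\cup Z_X)-\ell(Y)$.

**Lemma 6.** *For every $S\subseteq V$ and integer $b\ge1$, there is a cut $X$ such that $(X,S)$ is $(2b+w)$-fine and $|Z_X|\le2(w+1)|S|/b$.*

**Lemma 7.** *Given $Y$ and $j$, one can maximize $\Phi_Y(X,S)$ over all $d$-fine pairs with $|S|\le j$ in time $2^{w}n^{d+O(1)}\mathrm{poly}(\theta)$.*

### 5.2 General case

The algorithm finds a small set $Y$ beyond which no few nodes add much to $\ell$. It then tries both optimizing without $Y$ and seeding all of $Y$ in advance.

**Algorithm 1.** Input: an instance of treewidth at most $w$ with $k\le n$, and $\epsilon\in(0,1/2)$.

1. Set $\delta=\epsilon/10$, $b=\lceil2(w+1)/\delta^2\rceil$, $d=2b+w$ and $\theta=\lceil2n^3/\delta^2\rceil$. Draw the samples.
2. If $k\le d/\delta$, return a feasible maximizer of $\hat f$ found by enumeration.
3. Obtain $Y$ by running $h=\lceil\delta k\rceil$ steps of the greedy algorithm on $\ell$.
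4. Find a $d$-fine pair $(X_1,S_1)$ maximizing $\Phi_\emptyset$ subject to $|S_1|\le k$.
5. Find a $d$-fine pair $(X_2,S_2)$ maximizing $\Phi_Y$ subject to $|S_2|\le k-h$.
6. Return whichever of $S_1$ and $S_2\cup Y$ has the larger value of $\hat f$.

**Theorem 4.** *Fix $w\ge1$ and $\epsilon\in(0,1/2)$. Consider a $\rho$-monotone instance with $V^*=V$, treewidth at most $w$, and any number of cascades. Algorithm 1 runs in polynomial time, with exponent $O(w/\epsilon^3)$. With probability at least $1-2^{-n}$, it returns a feasible set of value at least $(\max\{1/2,\rho\}-\epsilon)\,OPT$.*

By Theorem 2, the constant $\max\{1/2,\rho\}$ is optimal for every $w\ge3$ and $\rho<1$, unless $NP\subseteq BPP$.

Recall the special priorities of [1]. They are *homogeneous* if all nodes use the same order. They are *M-dominant* if every node ranks all misinformation above all positive cascades, and *P-dominant* in the reverse case.

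**Corollary 1.** *With $V^*=V$ and fixed treewidth, Max-$\overline{\mathbb M}$ has a randomized polynomial-time approximation scheme under homogeneous, M-dominant or P-dominant priorities. The same holds under arbitrary priorities when $\mathbb C=\{M,P_*\}$.*

The proofs for this section are in the supplementary material.

## 6 Conclusion

With unrestricted seeding, arbitrarily many cascades and fixed treewidth at least three, the approximation threshold of Max-$\overline{\mathbb M}$ on $\rho$-monotone instances is $\max\{1/2,\rho\}$, assuming $NP\not\subseteq BPP$. In this setting the failure of submodularity alone does not prevent an approximation scheme. The failure of monotonicity costs a factor of two in the worst case. A candidate set is far more damaging, since it makes even trees inapproximable.

All our lower bounds use a number of cascades that grows with the input. We leave open the threshold for a fixed number of at least three cascades, and the threshold for trees with unrestricted seeding.

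# Supplementary material

## 7 Proofs

### 7.1 Proof of Theorem 3

We use the following consequence of [17, Theorem 1]. Assume Almost-ETH and fix $\sigma>0$. Given a graph and an integer $k$, no polynomial-time algorithm distinguishes the case of a $k$-clique from the case in which every $k$ vertices span at most $\sigma\binom k2$ edges.

Fix a rational $\eta\in(0,1/5)$, and put $\lambda=\lceil\ln(1/\eta)\rceil$ and $\sigma=\eta/\lambda^2$. Let the input graph $\Gamma$ have vertices $1,\dots,m$. We may assume $\lambda/\eta\le k\le m$, since smaller $k$ can be handled by enumeration. We build a core of width 2 and error $5\eta$.

**Cascade setting.** The cascades $M,M_0,C_1,\dots,C_m$ are misinformation, and $P$ is positive.

**The graph.** There are choice nodes $x_1,\dots,x_m$ and two hubs $z_1,z_2$ of level 3, both ranking $M$ last. For each hub and each $i$, add $N=\lceil\lambda/\eta\rceil$ *$i$-wires*. Each starts at a new seed of $M$, passes through $[M\to x_i]$ and $[P_*\to C_i]$, and enters the hub with probability $q=\lambda/(kN)$. Live and spoiled wires are defined as in Lemma 4.

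Add $H=\lceil k/\eta\rceil$ *checkers*. A checker has a path $z_1,o_{-1},o_0,o_1,\dots,o_m$, and its output is $o_m$. For each $j\ge1$, a private branch leads from $z_2$ to $o_j$. It passes through $[\mathbb C\setminus\{C_j,M_0\}\to M_0]$, then $[C_j\to P]$, and then $j-1$ ordinary nodes. The priority at $o_j$ is

$$M_0\ <\ \{C_i:ij\in E(\Gamma)\}\ <\ P\ <\ \text{all other cascades}.$$

Suppose that both hubs are on time and adopt cascades from $\{M,C_1,\dots,C_m\}$. Consider a checker with no node of $S$ in it or its side paths. Its $j$-th branch delivers $P$ if $z_2$ adopts $C_j$, and $M_0$ otherwise. Its output is therefore safe exactly when the hubs adopt $C_i$ and $C_j$ for an edge $ij$ of $\Gamma$.

**Treewidth.** Add the undirected edge $z_1z_2$. Repeatedly delete nodes of degree one, suppress non-hub nodes of degree two, and merge parallel edges. Each wire becomes an edge from $x_i$ to a hub, after which $x_i$ is suppressed. Each branch becomes an edge $z_2o_j$, after which $o_m,o_{m-1},\dots,o_{-1}$ are suppressed in turn. Only $z_1z_2$ remains. So there is a decomposition of width two with both hubs in one bag.

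**Analysis.** Each hub has a path of probability-one edges to every output. Hence Definition 3(b) follows from Lemma 1(a).

Suppose that $S$ consists of the choice nodes of a $k$-clique. Each hub adopts the cascade of some clique vertex with probability $1-(1-q)^{kN}\ge1-\eta$. It adopts any particular $C_i$ with probability at most $Nq=\lambda/k\le\eta$. The hubs are independent, so $\alpha(S)\ge1-3\eta$.

Now suppose that every $k$ vertices span at most $\sigma\binom k2$ edges. Let $S$ be hub-free with $|S|\le k$. Some spoiled wire is live with probability at most $kq\le\eta$. Some hub has no live wire with probability at most $2(1-q)^{mN}\le2\eta$.

Outside these events, a checker containing no node of $S$ can have a safe output only if, for some edge $ij$ with $x_i,x_j\in S$, an $i$-wire into $z_1$ and a $j$-wire into $z_2$ are live. This has probability at most $2\sigma\binom k2(\lambda/k)^2\le\eta$. At most $k\le\eta H$ checkers contain a node of $S$. Therefore $\alpha(S)\le5\eta$.

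Lemma 2 completes the proof, exactly as for Theorem 2. ∎

### 7.2 Proofs of Lemmas 5, 6 and 7

We first note two facts about a cut $X$ and a node $t\in X$.

(i) Every bag in the cluster of $t$ is contained in $V_t\cup\partial_t$. For $v$ in such a bag, $\mathrm{top}(v)$ is either in the cluster or a proper ancestor of $t$. In the latter case $v\in\partial_t$.

(ii) Every neighbor of a node $v\in V_t\setminus Z_X$ lies in $V_t\cup\partial_t$. If $v$ occurred in a bag outside the cluster, it would belong to $\partial_{t'}$ for an exit $t'$, and hence to $Z_X$. So all bags containing $v$ are in the cluster, and (i) applies.

**Proof of Lemma 5.** The terms of (2) count disjoint sets of samples, all saved by $S\cup Y$. This gives the first inequality.

For the second, let $\omega=(u,g)$ satisfy $I(\omega)\cap Z_X=\emptyset$, and let $u\in V_t$. If $I(\omega)$ is empty, then $R(\omega)=\{u\}$ and $\omega$ is local to $t$. Otherwise, Lemma 1(c) and (ii) give first $I(\omega)\subseteq V_t\setminus Z_X$ and then $R(\omega)\subseteq V_t\cup\partial_t$. Again $\omega$ is local to $t$.

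Thus, if a sample saved by $S\cup Y$ is not counted in (2), then $I(\omega)$ meets $Z_X$ and avoids $Y$. Samples with this property have total weight $\ell(Y\cup Z_X)-\ell(Y)$. ∎

**Proof of Lemma 6.** Process the tree from the leaves upward. The *load* of $t$ is the number of $v\in S$ with $\mathrm{top}(v)=t$, plus the loads of the unmarked children of $t$. Mark $t$ if its load is at least $b$. Every load is at most $2(b-1)+w+1\le2b+w$, and at most $|S|/b$ nodes are marked.

Close the marked set under lowest common ancestors, which at most doubles its size, and add the root. Call the result $X$. Adding nodes only subdivides clusters, so $|S\cap V_t|\le2b+w$ for each $t\in X$. The root contributes nothing to $Z_X$, so $|Z_X|\le2(w+1)|S|/b$.

Suppose that two exits of the cluster of $t$ were in the subtree of the same child of $t$. Their lowest common ancestor would be a node of $X$ in the cluster other than $t$, which is impossible. So each cluster has at most two exits. ∎

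**Proof of Lemma 7.** A cluster is determined by its top $t$ and its exits. By Lemma 1(b), its term in (2) depends on $S$ only through $S\cap(V_t\cup\partial_t)$. The term can be computed by simulating the samples.

For $A\subseteq\partial_t$, let $\mathrm{DP}(t,A,j)$ be the largest sum of terms obtainable in the subtree of $t$ from $d$-fine choices with $t\in X$ and $S\cap\partial_t=A$, where at most $j$ seeds have their top in that subtree. Then

$$\mathrm{DP}(t,A,j)=\max\Big\{\phi+\sum_i\mathrm{DP}\big(t_i,(A\cup Q)\cap\partial_{t_i},j_i\big)\Big\}.$$

The maximum is over

- at most two incomparable proper descendants $t_i$ of $t$, serving as exits,
- a set $Q\subseteq V_t$ with $|Q|\le d$, and
- nonnegative integers $j_i$ with $|Q|+\sum_i j_i\le j$.

Here $\phi$ is the term of the resulting cluster for the seeds $A\cup Q$.

By (i), $\partial_{t_i}\subseteq V_t\cup\partial_t$, so $A\cup Q$ determines $S\cap\partial_{t_i}$. The remaining choices in the subtrees of different exits concern disjoint sets of nodes. This proves the recurrence. The answer is $\mathrm{DP}(\text{root},\emptyset,j)$. There are $2^{w+1}n^{O(1)}$ entries, each with $n^{d+O(1)}$ choices. ∎

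### 7.3 Proof of Theorem 4

The running time follows from Lemma 7 and from $d/\delta=O(w/\epsilon^3)$.

**Sampling.** By Hoeffding's inequality, $|\hat f(S)-f(S)|\le\delta$ holds for all $S\subseteq V$, except with probability at most $2^{n+1}e^{-2\theta\delta^2/n^2}\le2^{-n}$. Assume that it holds.

Let $S^\circ$ be a feasible maximizer of $\hat f$, and put $W=\hat f(S^\circ)$. If $\tau\ne V$, seeding a node outside $\tau$ shows that $W\ge1$ and $OPT\ge1$. If $\tau=V$, then $\hat f=f$. In either case the sampling error is at most $\delta\min\{W,OPT\}$. It therefore suffices to show that the output has $\hat f$-value at least $(\max\{1/2,\rho\}-7\delta)W$. Passing back to $f$ loses at most another $2\delta\,OPT$.

The claim is immediate if the algorithm stops in step 2. So assume $d<\delta k$, which gives $h\le2\delta k$.

**The cost of cutting.** Apply Lemma 6 to $S^\circ$. We obtain a $d$-fine pair $(X,S^\circ)$ such that $Z=Z_X$ has size at most $\delta^2k$. Since $\ell$ is submodular, the marginal gain of any node over $Y$ is at most each of the $h$ greedy gains, and hence at most $\ell(Y)/h$. Also $\ell(Y)\le\hat f(Y)\le W$. Thus

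$$\ell(Y\cup Z)-\ell(Y)\le|Z|\,\ell(Y)/h\le\delta W.\tag{3}$$

**The ratio $1/2$.** Lemma 5 and (3) give

$$\hat f(S_1)\ge\Phi_\emptyset(X,S^\circ)\ge W-\ell(Z)\ge(1-\delta)W-\ell(Y).$$

On the other hand, $\hat f(S_2\cup Y)\ge\ell(Y)$. The better of the two sets has value at least $(1-\delta)W/2$.

**The ratio $\rho$.** By $\rho$-monotonicity and the sampling bound, $\hat f(S^\circ\cup Y)\ge(\rho-2\delta)W$. Lemma 5 and (3) then give

$$\Phi_Y(X,S^\circ)\ge(\rho-3\delta)W.$$

It remains to make room for $Y$ in the budget. If $|S^\circ|\le k-h$, put $S'=S^\circ$. Otherwise let $s_t=|(S^\circ\cap V_t)\setminus Z|\le d$. We have

$$\sum_t s_t\ge k-h-|Z|\ge3k/4.$$

Order the clusters with $s_t>0$ by the ratio of their term in $\Phi_Y(X,S^\circ)$ to $s_t$, smallest first. Take the shortest prefix in which the $s_t$ sum to at least $h$. This sum is at most $h+d\le3\delta k$. The prefix therefore carries at most a $4\delta$ fraction of $\Phi_Y(X,S^\circ)$.

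Obtain $S'$ by deleting $(S^\circ\cap V_t)\setminus Z$ for each $t$ in the prefix. The other terms do not change, because the term of $t'$ depends only on the seeds in $V_{t'}\cup Z$. The changed terms remain nonnegative.

In both cases $(X,S')$ is $d$-fine and $|S'|\le k-h$. Hence

$$\hat f(S_2\cup Y)\ge\Phi_Y(X,S')\ge(1-4\delta)\,\Phi_Y(X,S^\circ)\ge(\rho-7\delta)W.\qquad∎$$

### 7.4 Proof of Corollary 1

By Theorem 4, it suffices to show that $f$ is monotone. For the three special priorities, this is [1, Theorems 2 and 3].

For $\mathbb C=\{M,P_*\}$, fix the live edges and order the states as $M<\text{inactive}<P_*$. The initial states are nondecreasing in $S$. An inactive node that prefers $M$ next takes state $M$ if some live in-neighbor has that state. Otherwise it takes the largest of their states, or stays inactive if it has no live in-neighbor. This rule is nondecreasing in the states of the in-neighbors. By symmetry, so is the rule of a node that prefers $P_*$.

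The update is also nondecreasing in the node's own state, because the lowest and highest states never change. By induction, all states are nondecreasing in $S$, and so is $f$. ∎
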